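# Near-Optimal Regret and Communication for Federated Contextual Cascading Bandits with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents who recommend lists of at most $K$ items to users from $J$ hidden clusters and communicate asynchronously with a server. For $d$-dimensional features and $T$ rounds, Yang et al. (2024) obtained regret $\tilde O(d\sqrt{JKT})$ with $\tilde O(dM^2)$ communications. They left open a gap of $\sqrt{dK}$ in regret and a gap of $dM$ in communication. We close both up to logarithmic factors. For arbitrary oblivious feasible sets, accessed through an approximation oracle, our algorithm has leading regret $\tilde O(\sqrt{dJT})$ and uses $\tilde O(dM)$ communications. For stationary feasible sets, a second protocol has the same regret with $\tilde O(M)$ communications. We prove matching lower bounds for the regret and for both communication costs.

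## 1 Introduction

A user who is shown a ranked list typically reads from the top and leaves after the first click. The cascade model (Craswell et al. 2008) describes this behavior, and cascading bandits (Kveton et al. 2015) ask how to learn from it online. Linear features let the model scale to large catalogs (Li et al. 2016; Zong et al. 2016), and user clustering lets it serve people with different tastes (Li and Zhang 2018).

Yang et al. (2024) combined these ingredients in a federated model, where each user has an agent and each agent contacts the server on its own schedule. Their algorithm FedC³UCB-H has leading regret $O(d\sqrt{JKT}\log T)$ and communication cost $O(dM^2\log T+\log^2T)$. They compare these with lower bounds of $\Omega(\sqrt{dJT})$ and $\tilde\Omega(M)$, and ask whether the gaps can be removed.

The usual way to save a factor $\sqrt d$ is to split the data into layers, so that each regression has a design independent of its noise. Two obstacles arise here. First, layered algorithms eliminate actions, which an approximation oracle does not support. Second, the clicks determine which items are examined, so the design depends on the noise. We overcome both.

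| Algorithm | Agents | Users | Arms | Regret | Communication |
|---|---|---|---|---|---|
| VAC²-UCB (Liu et al. 2023) | Single | Hom | Cascade | $d\sqrt T$ | N/A |
| UniCLUB (Li et al. 2025) | Central | Heter | Single | $d\sqrt{JT}$ | N/A |
| FedLinUCB (He et al. 2022) | Async | Hom | Single | $d\sqrt T$ | $dM^2$ |
| FedSupLinUCB (Fan et al. 2023) | Async | Hom | Single | $\sqrt{dT}$ | $dM^2$ |
| FedC³UCB-H (Yang et al. 2024) | Async | Heter | Cascade | $d\sqrt{JKT}$ | $dM^2$ |
| **Theorem 1** | Async | Heter | Cascade | $\sqrt{dJT}$ | $dM$ |
| **Theorem 2** (stationary) | Async | Heter | Cascade | $\sqrt{dJT}$ | $M$ |

*Table 1: Leading terms without logarithms. "Hom" and "Heter" denote homogeneous and heterogeneous users.*

### 1.1 Our Contributions

**Algorithmic Framework.** We propose FedLayer, a layered algorithm without elimination. Each layer calls the oracle on the lower confidence bounds of earlier layers plus its own exploration bonus. The bonus and the communication trigger use a *forecast* of the design matrix, so neither depends on the clicks used in that layer's regression.

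**Theoretical Analysis.** We prove the last two rows of Table 1 and matching lower bounds. To our knowledge, the regret rate is new for cascading bandits even with one agent, and the $\tilde O(dM)$ communication bound is new even for homogeneous users and $K=1$.

## 2 Related Work

**Cascading Bandits.** Vial et al. (2022) used variance-weighted regression to obtain $\tilde O(\sqrt{d(d+K)T})$ regret, and Liu et al. (2023) improved this to $\tilde O(d\sqrt T)$ (row 1 of Table 1). The semi-bandit bounds of Qin and Zhang (2026) allow general function classes but are polynomial in the number of items. We also weight by variance, and we cap the weights by uncertainty in the spirit of Zhou and Gu (2022). Our forecasts use the mixture method of Cover (1991), together with the standard passage from log loss to Hellinger distance (see Foster et al. 2021).

**Online Clustering of Bandits.** Our graph test comes from Gentile et al. (2014). Li and Zhang (2018) extended it to cascades, and Liu et al. (2022) to federated agents. Li et al. (2025) lowered the cost of identifying clusters through uniform exploration (row 2). The leading regret in all these works is linear in $d$.

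**Federated Linear Bandits.** He et al. (2022) gave a fully asynchronous algorithm (row 3), and we adapt their method of counting uploads. Fan et al. (2023) federated the layered method of Auer (2002) and Chu et al. (2011) (row 4). Yang et al. (2026) shortened the messages by sketching. All three use $\tilde O(dM^2)$ communications in the asynchronous setting. Min et al. (2023) proved an $\Omega(dM)$ lower bound for cooperative linear MDPs. Our Theorem 3(c) is a counterpart with uniform arrivals and i.i.d. features. For stochastic contexts, Amani et al. (2023) determined the communication needed by synchronous homogeneous agents. Our stationary protocol uses the planner–sampler idea of Zanette et al. (2021).

## 3 Problem Setup

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$, and $I_d$ is the identity matrix. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2dIMT)$. Throughout, $T\ge2$.

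**Federated Contextual Cascading Bandits.** We use the model of Yang et al. (2024). The $M$ users form $J$ unknown clusters. The users $u$ of one cluster share an unknown vector $\theta_u\in\mathbb R^d$ with $\|\theta_u\|_2\le1$.

In round $t$, user $u_t$ arrives with a *menu*. The menu consists of at most $I$ items, their features $x_{t,i}$ with $\|x_{t,i}\|_2\le1$, and a set $\mathcal A_t$ of feasible lists. Each list has between $1$ and $K\le I$ distinct items. The attraction indicators $W_t(i)$ are independent Bernoulli variables with means $w_t(i)=\langle\theta_{u_t},x_{t,i}\rangle\in[0,1]$.

The agent plays a list and observes the position $O_t$ of its first attractive item, with $O_t=\infty$ if there is none. The list positions $k\le O_t$ are called *examined*.

**Assumption 1 (Gap).** Vectors of different clusters are at distance at least $\gamma>0$.

**Assumption 2 (Arrivals).** Each $u_t$ is uniform and independent of the past.

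**Assumption 3 (Features).** Features are drawn independently from a distribution $\rho$ with $\lambda_{\min}(\mathbb E xx^\top)=\lambda_x>0$. For each unit vector $z$, the variable $(z^\top x)^2$ is sub-Gaussian with variance proxy $\sigma^2$.

As in Yang et al. (2024), put $\tilde\lambda_x=\int_0^{\lambda_x}(1-e^{-(\lambda_x-y)^2/(2\sigma^2)})^I\,dy$. Integrating the tail bound gives, conditionally on the past and on $u_t$,
$$\mathbb E\min_i(z^\top x_{t,i})^2\ge\tilde\lambda_x\qquad\text{for every unit }z.\tag{1}$$

**Remark.** Yang et al. do not specify how $\mathcal A_t$ arises. We let it vary arbitrarily with time and depend on the features. As is standard for layered methods, we require *obliviousness*: the sequence of users and menus does not react to the agents' choices or to the clicks. We call the menus *stationary* if they are i.i.d. and independent of the users. Choosing any $K$ of $I$ fresh items is a stationary example. The algorithms know $T$ and $I$, but not $J$, $\gamma$ or $\rho$.

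**Learning Objective.** Let $f(a,v)=1-\prod_k(1-v(a_k))$. Given item values $v(i)\in[0,1]$, an oracle returns a list $a\in\mathcal A_t$ with $f(a,v)\ge\alpha\max_{a'\in\mathcal A_t}f(a',v)$. With $a_t$ the list played,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{a\in\mathcal A_t}f(a,w_t)-f(a_t,w_t)\Big).$$

**Communication model.** Only the active agent may contact the server. It decides using its own information and the round index, and its decision triggers no other communication. $\mathrm{Com}(T)$ is the expected number of rounds with a contact.

## 4 The Proposed Algorithm

FedLayer has three components. They use the parameters
$$\Lambda=20\ln(2dIMT),\quad\beta=30\sqrt\Lambda,\quad H=\lceil\log_2T\rceil,\quad S=H^2,\quad\pi_s=\frac{2^{\lceil s/H\rceil-1}}{H(2^H-1)}.$$
Thus $\pi$ is a distribution on the layers $1,\dots,S$ whose mass doubles every $H$ layers.

**Server-side user clustering.** Epoch $e$ ends at round $\min\{T,2^{e-1}t_1\}$, where $t_1=\lceil T/M\rceil+2\lceil M\Lambda\rceil$. There are $O(\log2M)$ epochs. In each epoch the agents are divided into *groups*, which are singletons in epoch 1.

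Every later epoch opens with an *exchange*, made of two windows of $\lceil M\Lambda\rceil$ rounds. Each agent uploads at its first arrival in the first window and downloads at its first arrival in the second. Arbitrary lists are played meanwhile. An agent that misses a window stays silent and plays arbitrarily for that epoch.

Agent $u$ uploads the ridge estimate $\tilde\theta_u$ and the matrix $\Sigma_u=I_d+\sum xx^\top$, both formed from the first positions of all its past lists. The server sets $r_u=2\sqrt{d\Lambda/\lambda_{\min}(\Sigma_u)}$ and joins $u$ to $v$ if $\|\tilde\theta_u-\tilde\theta_v\|_2\le r_u+r_v$. The connected components are the groups. A group of size $m$ then runs Algorithm 1 from scratch, with
$$\tau=100\,md\Lambda^2.$$

**Agent-side list selection.** For each layer $s$, the agent holds a pair $(A_s,\hat\theta_s)$, initially $(I_d,0)$. Given a menu, it sets $L_0=0$ and computes, for $s=1,\dots,S$ and each item $i$,
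$$\begin{aligned}b_s(i)&=\beta\|x_i\|_{A_s^{-1}},\\ U_s(i)&=\min\{1,\ L_{s-1}(i)+8b_s(i)\},\\ L_s(i)&=\max\{L_{s-1}(i),\ \langle\hat\theta_s,x_i\rangle-b_s(i)\}.\end{aligned}\tag{2}$$
The list $a^s$ maximizes $f(\cdot,U_s)$ among $\mathrm{oracle}(U_s),a^1,\dots,a^{s-1}$. Note that $a^s$ does not depend on $\hat\theta_s$.

**Forecast-based communication protocol.** Each agent keeps a private *forecaster* for each layer. For $\vartheta$ in the unit ball, let $q^\vartheta$ be the law of the outcome $O$ when the attraction probabilities are $\langle\vartheta,x_k\rangle$ clipped to $[0,1]$. The forecaster starts from the uniform prior on the ball, updates it by Bayes' rule, and predicts the posterior average $\hat q$ of $q^\vartheta$.

For a list with features $x_k$ and a matrix $A\succ0$, define $\hat P_k=\sum_{o\ge k}\hat q(o)>0$, $\hat w_k=\hat q(k)/\hat P_k$, and
$$\frac1{\omega_k}=\max\Big\{\hat w_k+\frac1K,\ K\tau\|x_k\|^2_{A^{-1}}\Big\},\qquad X=\sum_k\hat P_k\,\omega_kx_kx_k^\top.\tag{3}$$
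The matrix $X$ forecasts the weighted design that the list will produce. For each group and layer, the server stores a triple $(A,V,y)$, initially $(I_d,I_d,0)$.

> **Algorithm 1: one round of the active agent**
>
> 1. Compute $a^1,\dots,a^S$. Draw $s\sim\pi$ and a fair coin, and play $a^s$.
> 2. On heads (a *pilot round*), update the forecaster of layer $s$ and stop.
> 3. On tails (a *main round*), compute (3) with $A_s$ and the forecaster of layer $s$. Add $\big(X,\ \sum_{k\le O}\omega_kx_kx_k^\top,\ \sum_{k\le O}\omega_kW_kx_k\big)$ to the local buffer $(\Delta A_s,\Delta V_s,\Delta y_s)$.
> 4. If $\mathrm{tr}(A_s^{-1}\Delta A_s)\ge1/m$, upload and empty this buffer. The server adds it to its triple and returns $(A_s,\hat\theta_s)=(A,V^{-1}y)$. No other layer is updated.

## 5 Theoretical Analysis

Let $T_0=130Md\Lambda/(\gamma^2\tilde\lambda_x)$ if $J\ge2$, and $T_0=0$ if $J=1$.

**Theorem 1.** *Under Assumptions 1–3, FedLayer satisfies*
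$$\mathrm{Reg}(T)\le O\big(\Lambda^{5/2}\sqrt{dJT}+Md^2K\Lambda^7\big)+2T_0\,\mathbb I\{T<MT_0\}$$
*and $\mathrm{Com}(T)=O(dM\Lambda^3\log2M)$.*

**Theorem 2.** *If the menus are also stationary, replacing Algorithm 1 by the protocol PlanComm of Appendix B gives the same regret bound with $\mathrm{Com}(T)=O(M\log^2T\,\log2M)$.*

**Theorem 3.** *Let $\alpha=1$, $d\ge2$, $K\ge1$, $J\le M$ and $T\ge d^2M$. There is an absolute constant $c>0$ such that the following hold for every algorithm. The instances satisfy Assumptions 1–3, with $I,\gamma,\tilde\lambda_x$ independent of $T$.*

*(a) On some stationary instance, $\mathrm{Reg}(T)\ge c\sqrt{dJT}$.*

*(b) If $\mathrm{Com}(T)\le cM$ on all stationary instances, then $\mathrm{Reg}(T)\ge c\sqrt{dMT}$ on one of them.*

*(c) If $\mathrm{Com}(T)\le cdM$ on all instances, then $\mathrm{Reg}(T)\ge c\sqrt{dMT}$ on one of them.*

**Discussion and Comparison.** Up to logarithms, Theorem 1 improves the leading regret of FedC³UCB-H by $\sqrt{dK}$ and its communication by $M$. Theorem 3(a) shows that the new leading term is optimal. Parts (b) and (c) show that below the stated budgets, the agents have the regret rate of $M$ isolated learners.

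The additive terms are no worse than before, up to logarithms. For $d\ge2$, Assumption 3 forces $dK\le1/\tilde\lambda_x$ (Lemma 6), so both are $\tilde O(Md/(\gamma^2\tilde\lambda_x))$. Moreover, the clustering term vanishes once $T\ge MT_0$.

The same proof covers three related settings.

- For homogeneous users, Algorithm 1 needs none of Assumptions 1–3. By (6) below, it has regret $\tilde O(\sqrt{dT}+Md^2K)$ for any oblivious arrivals and features, with $\tilde O(dM)$ communications. This saves a factor $M$ over Fan et al. (2023).
- Suppose that $\gamma,\lambda_x$ are known and any item may be placed first, as for UniCLUB. Start with $130Md\Lambda/(\gamma^2\lambda_x)$ rounds in which the first item is uniformly random. All later partitions are then correct with high probability. For $K=1$ the regret is $\tilde O(\sqrt{dJT}+Md/(\gamma^2\lambda_x))$, which improves UniCLUB's leading term by $\sqrt d$.
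- For very large catalogs, replace $I$ by $K$ in $\Lambda$ and multiply $\beta$ by $\sqrt d$. Applying Lemma 2 to the columns of $A^{1/2}$ replaces the union bound over items. The leading term is then $\tilde O(d\sqrt{JT})$ with no dependence on $I$.

These gains cost more logarithmic factors and $S$ oracle calls per round. We treat the forecasts as exactly computed and make no further claim about running time. FedLayer's messages contain $O(d^2)$ numbers, as in FedC³UCB-H. PlanComm's messages can grow with $T$.

**Proof outline for Theorem 1.** Lemma 1 shows that each layer either is optimistic about the best list or halves the amount by which that list is underestimated. Hence the regret of $a^s$ is bounded by the confidence widths of $a^{s-H},\dots,a^s$. Lemmas 2 and 3 show that widths computed from the forecast design are valid with $\beta=O(\sqrt\Lambda)$. Lemmas 4 and 5 bound the sum of these widths and the number of uploads. The Appendix gives full proofs.

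## 6 Future Directions

The logarithmic factors and the additive terms are probably not optimal. It would be useful to obtain Theorem 2 with short messages. Menus that react to past clicks are outside our analysis; see Jin (2026) for that problem with one agent and $K=1$.

# Appendix

## A Analysis of Regret and Communication Cost

### A.1 Regret Analysis

We use four standard facts. Here $\mathbb E_i$ denotes expectation given the past.

- **(F1)** For adapted $\zeta_i\in[0,c]$, we have $\Pr(\sum\zeta_i>2\sum\mathbb E_i\zeta_i+cx)\le e^{-x}$. This follows from $e^y\le1+2y$ on $[0,1]$.
- **(F2)** For a martingale with increments bounded by $c$, the probability of a deviation of size at least $x$ with predictable variation at most $v$ is at most $2\exp(-x^2/(2v+2cx/3))$ (Freedman 1975). For independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le c$ and $\|\sum\mathbb EY_i^2\|\le v$, the probability that $\|\sum Y_i\|\ge x$ is at most $d$ times this bound (Tropp 2012).
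- **(F3)** For adapted $0\preceq Y_i\preceq I_d$ with $\sum\mathbb E_iY_i\succeq\mu I_d$, we have $\Pr(\lambda_{\min}(\sum Y_i)\le\mu/2)\le de^{-\mu/8}$ (Tropp 2011).
- **(F4)** With probability at least $1-e^{-\Lambda}$, at all times $\|\tilde\theta_u-\theta_u\|_{\Sigma_u}\le\frac12\sqrt{\ln\det\Sigma_u+2\Lambda}+1\le2\sqrt{d\Lambda}$ (Abbasi-Yadkori et al. 2011, Theorem 2).

We write "w.h.p." for failure probability $O((2dIMT)^{-10})$. Since $e^{-\Lambda}=(2dIMT)^{-20}$, this allows all union bounds below over rounds, items, agents, layers and epochs. Failures contribute $O(1)$ to every expectation that we bound. Note that $\Lambda\ge27$.

For a list with true attraction probabilities $w_k$, let $q$ be the true law of its outcome. Let $P_k=\prod_{l<k}(1-w_l)$ be the probability that position $k$ is examined. Put $h^2=\sum_o(\sqrt{q(o)}-\sqrt{\hat q(o)})^2\le2$. Minkowski's inequality gives $|P_k^{1/2}-\hat P_k^{1/2}|\le h$, so
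$$P_k\le2\hat P_k+2h^2,\qquad\hat P_k\le2P_k+2h^2.\tag{4}$$
The *width* of layer $s$ in a round is $g_s=\sum_kP_k\min\{1,b_s(a^s_k)\}$, with $P_k$ computed for the list $a^s$.

**Lemma 1 (Selection).** *Let $s>H$. Suppose that $|\langle\hat\theta_r,x_i\rangle-w(i)|\le b_r(i)$ for all items $i$ and all $r<s$. Then every feasible list $a^*$ satisfies*
$$\alpha f(a^*,w)-f(a^s,w)\le\frac1T+10\sum_{r=s-H}^sg_r.$$

**Lemma 2 (Concentration).** *Consider at most $T$ independent rounds with a common parameter $\theta$. In each, a list, a forecast and positive weights are chosen, possibly at random, before the outcome is drawn. Let $X_t=\sum_k\hat P_k\omega_kx_kx_k^\top$ and $A=I_d+\sum_t\mathbb EX_t$. Suppose that $\sum_t\mathbb Eh_t^2\le\tau/4$ and that, almost surely,*
$$\omega_k\le K,\qquad\omega_k\hat w_k\le1,\qquad\omega_k\|x_k\|_{A^{-1}}^2\le\frac1{K\tau}.$$
*Let $V=I_d+\sum_t\sum_{k\le O_t}\omega_kx_kx_k^\top$ and $\hat\theta=V^{-1}\sum_t\sum_{k\le O_t}\omega_kW_kx_k$. Then, for each fixed $x$, we have $|\langle x,\hat\theta-\theta\rangle|\le\beta\|x\|_{A^{-1}}$ with probability $1-O(dT)e^{-\Lambda}$.*

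**Lemma 3 (Forecasts).** *A forecaster updated on at most $T$ adaptively chosen rounds of one user satisfies $\sum_t\ln\frac{q_t(O_t)}{\hat q_t(O_t)}\le3d\Lambda$ with probability at least $1-KTe^{-\Lambda}$.*

**Lemma 4 (Widths).** *Compute (3) for $a^s$ and $A_s$, and let $\phi=\mathrm{tr}(A_s^{-1}X)$. Then $\phi\le1/\tau$ and*
$$g_s\le2\beta\sqrt{2\phi}+2K\tau\phi+2Kh^2.$$

**Lemma 5 (Uploads).** *In any group, correct or not, each layer has at most $3md\Lambda$ uploads in an epoch. Its main rounds satisfy $\sum_t\phi_t\le7d\Lambda$.*

**Proof of the regret bound in Theorem 1.** First consider one epoch and one group whose $m$ members share a vector $\theta$. Condition on all users and menus, and on the history before the group starts Algorithm 1. Let $N$ be the group's number of rounds. By obliviousness, we may draw the layers, the coins and the vectors $W_t$ of these rounds independently in advance.

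*Step 1: the forecasts are accurate.* Fix an agent and a layer. In their rounds, put $Z_t=\sqrt{\hat q_t(O_t)/q_t(O_t)}$ for a pilot round and $Z_t=e^{h_t^2/4}$ for a main round. The coin is independent of the list, so the conditional mean of $Z_t$ is at most
$$\tfrac12(1-h_t^2/2)+\tfrac12(1+h_t^2/2)=1.$$
By Markov's inequality, $\prod Z_t\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$. With Lemma 3, this bounds the agent's sum of $h_t^2$ over main rounds by $4\Lambda+6d\Lambda$. Summing over the group gives, w.h.p. for every $s$,
$$\sum_{t\text{ main in layer }s}h_t^2\le10md\Lambda\le\tau/4.\tag{5}$$

*Step 2: the confidence bounds hold.* Let $\mathcal F_s$ be generated by all the algorithm's random draws, the $W_t$ of rounds in layers below $s$, and the $W_t$ of pilot rounds in layer $s$. By induction on time, the following are $\mathcal F_s$-measurable:

- the entire state of the layers below $s$;
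- the lists $a^s$, and the forecasts, weights, matrices $X_t$ and upload times of layer $s$.

Indeed, the clicks in main rounds of layer $s$ enter only $V$, $y$ and $\hat\theta_s$, and these affect only the choices of higher layers. Hence event (5) is $\mathcal F_s$-measurable, and the main rounds of layer $s$ are independent given $\mathcal F_s$.

The pair $(A_s,\hat\theta_s)$ held in a given round is built from an $\mathcal F_s$-measurable set of main rounds. Each of those rounds computed its weights from an earlier server matrix, which is $\preceq A_s$. So Lemma 2 applies conditionally on $\mathcal F_s$ whenever (5) holds. Thus, w.h.p., the hypothesis of Lemma 1 holds in every round.

*Step 3: the regret of the group.* The first $H$ layers have total mass at most $2/T$. Also $\pi_s\le2\pi_r$ for $s-H\le r\le s$. Averaging Lemma 1 over $s\sim\pi$ bounds the group's regret by
$$O(1)+20(H+1)\sum_r\sum_t\pi_r\,\mathbb Eg_{r,t}=O(1)+40(H+1)\sum_r\mathbb E\sum_{t\text{ main in layer }r}g_{r,t}.$$
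The equality holds because $g_{r,t}$ is determined before the layer and the coin of round $t$ are drawn.

By Lemmas 4 and 5, inequality (5) and Cauchy–Schwarz, each expectation on the right is $O(\beta\sqrt{d\Lambda\pi_rN}+K\tau d\Lambda)$. Since $\sum_r\sqrt{\pi_r}=O(\sqrt H)$, the group's regret is
$$O\big(\Lambda^{5/2}\sqrt{dN}+md^2K\Lambda^6\big).\tag{6}$$

*Step 4: the groups are correct.* We now remove the conditioning. An agent misses a given window with probability at most $e^{-\Lambda}$. By (F4), w.h.p. $\|\tilde\theta_u-\theta_u\|_2\le r_u$ always holds, so users of one cluster are always joined. This settles the case $J=1$.

For $J\ge2$, consider an epoch that starts after round $t\ge T_0$. Apply (F3) and (1) with $\mu=t\tilde\lambda_x/M\ge130d\Lambda/\gamma^2$. Since $\gamma\le2$, w.h.p. every user has $\lambda_{\min}(\Sigma_u)\ge\mu/2$, and hence $r_u<\gamma/4$. Users of different clusters are then not joined.

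An epoch $e\ge2$ that starts earlier ends by round $2T_0$. Such an epoch exists only if $t_1<T_0$, which implies $T<MT_0$. We charge these epochs at most $2T_0$ in total.

*Step 5: summation.* By (6) and Cauchy–Schwarz, the leading terms of epoch 1 sum to $O(\Lambda^{5/2}\sqrt{dMt_1})$, and $\sqrt{dMt_1}=O(\sqrt{dT}+M\sqrt{d\Lambda})$. In a correctly clustered epoch of length $n$, they sum to $O(\Lambda^{5/2}\sqrt{dJn})$. The epoch lengths grow geometrically, so these epochs contribute $O(\Lambda^{5/2}\sqrt{dJT})$. The remaining terms of (6) and the exchanges cost $O(Md^2K\Lambda^6)$ per epoch. ∎

### A.2 Proofs of the Technical Lemmas

**Proof of Lemma 1.** The hypothesis gives $0\le L_{r-1}\le L_r\le w$ and $w-L_r\le2b_r$ for $r<s$. For values $v$ in $[0,1]$, telescoping gives
$$f(a,v)-f(a,w)=\sum_kP_k(v_k-w_k)\prod_{l>k}(1-v_l).$$
Consequently,
$$f(a^r,U_r)\le f(a^r,w)+8g_r\quad(r\le s),\qquad f(a^r,L_r)\ge f(a^r,w)-2g_r\quad(r<s).\tag{7}$$

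Call layer $r$ *optimistic* if $f(a^*,U_r)\ge f(a^*,w)$. Put $D_r=f(a^*,w)-f(a^*,L_r)\in[0,1]$. We claim that $D_r\le D_{r-1}/2$ whenever $r<s$ is not optimistic.

For such an $r$, every item of $a^*$ has $U_r=L_{r-1}+8b_r<1$. Index these items by $k$, and put
$$v_k=\frac{1-w(k)}{1-L_{r-1}(k)},\qquad y_k=\frac{1-L_r(k)}{1-L_{r-1}(k)},\qquad\epsilon_k=y_k-v_k\ge0.$$
Let $v=\prod v_k$ and $y=\prod y_k$. From $w-L_r\le2b_r$ we get
$$1-4\epsilon_k\ge\frac{1-U_r(k)}{1-L_{r-1}(k)}>0.$$
Since $r$ is not optimistic, it follows that $\prod(1-4\epsilon_k)\ge v$.

The numbers $D_r$ and $D_{r-1}$ are the same positive multiple of $y-v$ and $1-v$. So the claim says that $y\le(1+v)/2$, which is clear if $y\le1/2$. Otherwise every $y_k$ lies in $(1/2,1]$, and $v_k\ge y_k(1-2\epsilon_k)>0$. Hence
$$v^2\ge y^2\prod(1-4\epsilon_k)\ge y^2v,$$
and $y\le\sqrt v\le(1+v)/2$. This proves the claim.

Suppose that some $r\in[s-H,s-1]$ is optimistic. Since $a^r$ is a candidate for $a^s$ and $U_s\ge L_r$, inequality (7) gives
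$$f(a^s,w)+8g_s\ge f(a^s,U_s)\ge f(a^r,L_r)\ge f(a^r,U_r)-10g_r\ge\alpha f(a^*,w)-10g_r.$$
If no such $r$ exists, the claim gives $D_{s-1}\le2^{-H}\le1/T$. Then
$$f(a^s,w)+8g_s\ge\alpha f(a^*,U_s)\ge\alpha f(a^*,L_{s-1})\ge\alpha f(a^*,w)-1/T.\qquad∎$$

**Proof of Lemma 2.** The conditions on the weights imply that, in every round,
$$\sum_k\omega_kx_kx_k^\top\preceq A/\tau,\qquad\omega_k^2x_kx_k^\top\preceq A/\tau.\tag{8}$$
Let $\bar V=\mathbb EV=I_d+\sum_t\mathbb E\sum_kP_k\omega_kx_kx_k^\top$. By (4), (8) and the bound on $\sum\mathbb Eh_t^2$, we have $A\preceq2\bar V+A/2$ and $\bar V\preceq2A+A/2$. Thus $A/4\preceq\bar V\preceq3A$. In the same way, $q(k)\le2\hat P_k\hat w_k+2(\sqrt{q(k)}-\sqrt{\hat q(k)})^2$ gives
$$\sum_t\mathbb E\sum_kq(k)\,\omega_k^2x_kx_k^\top\preceq2A+A/2\preceq3A.\tag{9}$$

*The design.* The matrices $Y_t=A^{-1/2}\big(\sum_{k\le O_t}\omega_kx_kx_k^\top\big)A^{-1/2}$ are independent. They satisfy $0\preceq Y_t\preceq I_d/\tau$ and $\sum\mathbb EY_t^2\preceq3I_d/\tau$. By (F2), with probability at least $1-2de^{-\Lambda}$,
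$$\|A^{-1/2}(V-\bar V)A^{-1/2}\|\le3\sqrt{\Lambda/\tau}\le\frac{0.3}{\sqrt{d\Lambda}}\le\frac18.\tag{10}$$
In particular, $V\succeq A/8$.

*The noise.* Let $\xi=\sum_t\sum_{k\le O_t}\omega_k(W_k-w_k)x_k$, and fix $z$ with $\|z\|_A=1$. Reveal the examined items one at a time. Then $z^\top\xi$ is a martingale whose increments are at most $\tau^{-1/2}$ in size. Its predictable variation is at most $\sum_tQ_t$, where
$$Q_t=\sum_{k\le O_t}w_k\omega_k^2(z^\top x_k)^2\le\frac1\tau\sum_{k\le O_t}w_k.$$
By (9), $\sum\mathbb EQ_t\le3$.

For $\sum_{k\le O_t}w_k$ to exceed $\Lambda+1$, the user must skip a prefix of total mean at least $\Lambda$. This has probability at most $e^{-\Lambda}$. Applying (F1) to $\min\{Q_t,2\Lambda/\tau\}$ therefore gives $\sum Q_t\le6+2\Lambda^2/\tau\le7$, except with probability $(T+1)e^{-\Lambda}$. Then (F2) gives $|z^\top\xi|\le4\sqrt\Lambda$, except with further probability $2e^{-\Lambda}$. Since $|z^\top\theta|\le\|z\|_A$, every fixed $z$ satisfies
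$$|z^\top(\xi-\theta)|\le5\sqrt\Lambda\,\|z\|_A\tag{11}$$
with probability $1-O(T)e^{-\Lambda}$. Applying this to the $d$ columns of $A^{-1/2}$ gives $\|\xi-\theta\|_{A^{-1}}\le5\sqrt{d\Lambda}$.

*Combination.* We have $\hat\theta-\theta=V^{-1}(\xi-\theta)$, so
$$\langle x,\hat\theta-\theta\rangle=x^\top\bar V^{-1}(\xi-\theta)+x^\top\bar V^{-1}(\bar V-V)V^{-1}(\xi-\theta).$$
The vector $z=\bar V^{-1}x$ is deterministic and has $\|z\|_A\le4\|x\|_{A^{-1}}$. By (11), the first term has size at most $20\sqrt\Lambda\|x\|_{A^{-1}}$. By (10), the second has size at most
$$4\cdot\frac{0.3}{\sqrt{d\Lambda}}\cdot8\cdot5\sqrt{d\Lambda}\,\|x\|_{A^{-1}}=48\|x\|_{A^{-1}}\le10\sqrt\Lambda\,\|x\|_{A^{-1}}.\qquad∎$$

**Proof of Lemma 3.** Except with probability $KTe^{-\Lambda}$, every observed click or skip had true probability at least $e^{-\Lambda}$. Let $\eta=e^{-2\Lambda}$. The set $\{(1-\eta)\theta+\eta v:\|v\|_2\le1\}$ has prior mass $\eta^d$. Each of its points changes every attraction probability by at most $2\eta$. Its likelihood is therefore at least $(1-2e^{-\Lambda})^{KT}\ge1/2$ times the true likelihood. The product $\prod_t\hat q_t(O_t)$ is the prior average of the likelihood. So the sum in the lemma is at most $2d\Lambda+\ln2$. ∎

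**Proof of Lemma 4.** Put $\ell_k=\omega_k\|x_k\|_{A_s^{-1}}^2\le1/(K\tau)$. Then $\phi=\sum_k\hat P_k\ell_k\le1/\tau$. If the first term attains the maximum in (3), then $\|x_k\|^2_{A_s^{-1}}=(\hat w_k+1/K)\ell_k$. Otherwise $K\tau\ell_k=1$. In both cases,
$$\min\{1,\beta\|x_k\|_{A_s^{-1}}\}\le\beta\sqrt{(\hat w_k+1/K)\ell_k}+K\tau\ell_k.$$
Multiply by $\hat P_k$ and sum over $k$. Since $\sum_k\hat P_k(\hat w_k+1/K)\le2$, Cauchy–Schwarz bounds the result by $\beta\sqrt{2\phi}+K\tau\phi$. Now apply (4). ∎

The next lemma is used only for the comparison in Section 5.

**Lemma 6.** *If $d\ge2$, Assumption 3 implies $\tilde\lambda_x\le1/(dI)$.*

**Proof.** Let $y=(\mathbb Exx^\top)^{-1/2}x$. The average of $\mathbb E(v^\top y)^4$ over unit vectors $v$ is $3\mathbb E\|y\|_2^4/(d(d+2))\ge3d/(d+2)\ge3/2$. So some unit $z$ has $\mathrm{Var}((z^\top x)^2)\ge\frac12(\mathbb E(z^\top x)^2)^2\ge\lambda_x^2/2$. Hence $\sigma^2\ge\lambda_x^2/2$, and $\tilde\lambda_x\le\lambda_x(1-1/e)^I\le1/(dI)$. ∎

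### A.3 Communication Cost Analysis

**Proof of Lemma 5.** Since $\|X_t\|\le K^2$, the server matrix satisfies $1\le\det A\le(1+K^2T)^d\le e^{d\Lambda/10}$. Classify each upload by the value of $\lfloor\log_2\det A\rfloor$ just before it. There are at most $d\Lambda$ classes.

Within a class, at most $m$ uploads are the first by their agent. At any other upload, the agent's copy $A_s$ satisfies $A_s\preceq A$ and $\det A<2\det A_s$. Hence $A\preceq2A_s$, and
$$\frac{\det(A+\Delta A_s)}{\det A}\ge1+\mathrm{tr}(A^{-1}\Delta A_s)\ge1+\frac1{2m}.$$
After $2m$ such uploads, the determinant has doubled and the class has ended. This gives at most $3md\Lambda$ uploads.

The rounds in one uploaded buffer have $\sum\phi_t\le1/m+1/\tau\le2/m$. Each of the $m$ final buffers has $\sum\phi_t<1/m$. The total is at most $6d\Lambda+1$. ∎

Summing over layers and groups, and adding the exchange, an epoch has at most $3SMd\Lambda+2M$ communications. There are $O(\log2M)$ epochs. This completes the proof of Theorem 1. ∎

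## B Details for the PlanComm Protocol

With stationary menus, one agent can plan the exploration of its whole group. Each group takes its lowest-numbered agent as *leader*. In an epoch of length $n$, put $n_s=\lceil\Lambda+\pi_sn/M\rceil$. The layers run one after another until the epoch ends. Layer $s$ has two stages of $8Mn_s$ rounds, each followed by an exchange.

A finished layer $r$ consists of an estimate $\hat\theta_r$ and $n_r$ *snapshots*. A snapshot is a matrix together with a forecaster state. To evaluate (2) on a menu, an agent draws a fresh uniform snapshot for each finished layer $r$ and uses its matrix as $A_r$.

> **Algorithm 2: layer $s$ of PlanComm**
>
> 1. *Planning.* The leader starts with $B_1=I_d/4$ and a new forecaster. At its $i$-th arrival, for $i\le n_s$, it saves $B_i$ and the forecaster as snapshot $i$. It plays $a^s$ with $A_s=B_i$ and computes $X_i$ by (3). It then sets $B_{i+1}=B_i+mX_i$ and updates the forecaster. The exchange gives all snapshots to the group.
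> 2. *Sampling.* At each of its first $4n_s$ arrivals, every agent draws a uniform snapshot of layer $s$. It uses that snapshot to choose $a^s$ and the weights (3), and plays $a^s$. In the exchange, the server pools these rounds and returns the estimate $\hat\theta_s$ of Lemma 2.
> 3. In all other rounds of the two stages, agents play $a^{s-1}$, or any list if $s=1$.

**Proof of Theorem 2.** An epoch has at most $2S+1$ exchanges, each with at most $2M$ communications. This proves the communication bound. The exchanges cost $O(M\Lambda^3)$ regret per epoch. By Steps 4 and 5 of Appendix A.1, it remains to prove (6) with $N=mn/M$ for a group with a common parameter.

By the Chernoff bound, w.h.p. every agent arrives at least $4n_s$ times in each completed stage. Condition on such a sequence of users. Let $\mathbb E_i$ denote expectation given the history before the leader's $i$-th planning round. It averages over the new menu, the snapshots drawn for lower layers, and the clicks.

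*Forecasts.* We have $\mathbb E_i\sqrt{\hat q_i(O_i)/q_i(O_i)}\le\exp(-\mathbb E_ih_i^2/2)$. Markov's inequality and Lemma 3 give, w.h.p.,
$$\sum_i\mathbb E_ih_i^2\le2\Lambda+3d\Lambda\le5d\Lambda.\tag{12}$$

*The plan underestimates the pooled design.* For a completed planning stage, let $B=B_{n_s+1}$ and $A=I_d+4m\sum_i\mathbb E_iX_i$. Both have norm at most $1+K^2T\le e^{\Lambda/10}$. We show that $B\preceq A$ w.h.p.

Fix a unit vector $z$ and a number $c>0$. By Lemma 4, the variables $\zeta_i=m\,z^\top X_iz\,\mathbb I\{z^\top B_iz\le c\}$ lie in $[0,cm/\tau]$. By (F1), except with probability $e^{-2d\Lambda}$,
$$\sum_i\zeta_i\le2m\sum_iz^\top(\mathbb E_iX_i)z+\frac c{50\Lambda}.$$
Take a union bound over the powers of two $c\in[1/4,2e^{\Lambda/10}]$ and over an $e^{-\Lambda/2}$-net of the unit sphere with at most $e^{d\Lambda}$ points. For $z$ in the net, choose $c$ with $z^\top Bz\le c<2z^\top Bz$. All the indicators then equal one, so
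$$\Big(1-\frac1{25\Lambda}\Big)z^\top Bz\le\frac12z^\top Az.$$
Thus $z^\top(A-B)z\ge z^\top Az/3\ge1/3$ on the net. Passing to an arbitrary unit vector changes the left side by at most $2e^{-\Lambda/2}e^{\Lambda/10}<1/3$. Hence $B\preceq A$.

*Confidence bounds.* Given the plan, the $4mn_s$ sampling rounds are i.i.d., and $A$ is exactly the matrix of Lemma 2. The conditions on the weights hold because $B_i\preceq A$. By (12), $\sum_t\mathbb Eh_t^2\le20md\Lambda\le\tau/4$. Later menus are independent of $\hat\theta_s$. So, w.h.p., every later feature $x$ and every snapshot $i$ satisfy
$$|\langle x,\hat\theta_s-\theta\rangle|\le\beta\|x\|_{A^{-1}}\le\beta\|x\|_{B_i^{-1}}.$$
Lemma 1 therefore applies throughout.

*Widths.* Since $m\phi_i\le1$, we have $m\phi_i\le2\ln(\det B_{i+1}/\det B_i)$. Summing gives $m\sum_i\phi_i\le2d\ln(1+4mK^2T)\le d\Lambda$. Lemma 4 and (12) now give
$$m\,\mathbb E\sum_ig_{s,i}\le G_s,\qquad G_s=O\big(\Lambda\sqrt{dmn_s}+K\tau d\Lambda\big).$$
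This also holds if the epoch ends during the planning stage. After a completed planning stage of layer $r$, each round uses a uniform snapshot and a fresh menu. Its expected width $g_r$ is therefore $\mathbb E\sum_ig_{r,i}/n_r\le G_r/(mn_r)$.

*Summation.* In expectation, the group has at most $16mn_s$ rounds in the stages of layer $s$. The layers $s\le H+1$ thus cost $O(m\Lambda^2)$. For larger $s$, Lemma 1 charges each round to widths of layers $r\in[s-H-1,s]$, and these satisfy $n_s\le4n_r$. Each $r$ is charged by at most $H+2$ values of $s$. The group's regret is therefore
$$O\Big(m\Lambda^2+H\sum_rG_r\Big)=O\big(\Lambda^{5/2}\sqrt{dmn/M}+md^2K\Lambda^6\big).\qquad∎$$

## C Lower Bound Analysis

**Proof of Theorem 3.** Let $D=d-1$, and let $e_0,\dots,e_D$ be the standard basis. Each item has a uniform *category* $\ell\in\{1,\dots,D\}$, an independent uniform sign $\varsigma$, and feature $(e_0+\varsigma e_\ell)/\sqrt2$. Take clusters of size at most $2M/J$, with
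$$\theta^j=\sqrt2\,p_j\Big(e_0+\Delta\sum_\ell\nu_{j\ell}e_\ell\Big),\qquad p_j=\frac{1+j/J}{8K}.$$
Here $\Delta\le1/(2\sqrt D)$, and the $\nu_{j\ell}$ are independent uniform signs over which we average. Assumptions 1 and 3 hold with $\gamma=1/(8KJ)$, $\lambda_x=1/(2D)$ and $\sigma=1/2$.

An item has mean $p_j(1+\Delta\varsigma\nu_{j\ell})$, and we call it *good* if $\varsigma\nu_{j\ell}=1$. Each round has $2K$ *candidates*, chosen without regard to their signs. The feasible lists are all lists of $K$ candidates.

Replacing a bad item by a good one raises $f$ by at least $2p_j\Delta(1-3/8)\ge\Delta/(8K)$. Split the candidates into $K$ pairs. Each pair contains a good item with probability $3/4$, so the best list has at least $3K/4$ good items in expectation. If $R_t$ is the number of good items played, then
$$\mathrm{Reg}(T)\ge\frac\Delta{8K}\sum_t\Big(\frac{3K}4-\mathbb ER_t\Big).\tag{13}$$

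*An information bound.* Suppose that a list is chosen from information $\mathcal G$, which may include all users, menus and coins. Writing $\ell_i$ for the category of candidate $i$,
$$\mathbb ER_t\le\frac K2+\frac12\sum_{i=1}^{2K}\mathbb E\big|\mathbb E[\nu_{j\ell_i}\mid\mathcal G]\big|.$$
Flipping $\nu_{j\ell}$ affects only items of category $\ell$ shown to cluster $j$. Each such observation contributes at most $3\Delta^2/K$ to the KL divergence, because $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

Suppose that the rounds whose feedback enters $\mathcal G$ contain at most $Kz$ such candidates in expectation. Condition on the users, the menus and the other signs $\nu$. The expected absolute posterior mean of $\nu_{j\ell}$ is then the total variation distance between the two laws of $\mathcal G$. The chain rule, Pinsker's inequality and Jensen's inequality bound each summand above by $\Delta\sqrt{3z/2}$. Therefore
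$$\Delta=\frac1{20\sqrt z}\quad\Longrightarrow\quad\mathbb ER_t\le\frac{9K}{16}.\tag{14}$$
For both values of $z$ used below, $T\ge d^2M$ ensures that $\Delta\le1/(2\sqrt D)$.

*Part (a).* Take $I=2K$ and let every item be a candidate. Even with all past feedback, we may take $z=4T/(JD)$. Then (13) and (14) give $\mathrm{Reg}(T)=\Omega(\sqrt{dJT})$.

*Parts (b) and (c).* Divide time into $F$ segments, each of length at most $2T/F$. For (b), take $F=1$ and the menus of part (a).

For (c), take $F=D$. In segment $\ell$, the candidates are the first $2K$ items of category $\ell$. If there are too few, call the round *exceptional* and use the first $2K$ items. Choose $I=O(d(K+\log(dM)))$ so that a round is exceptional with probability at most $1/(16DM)$.

Consider the list that agent $u_t$ would play if it were cut off from the server at the start of the current segment. This list uses only feedback from earlier segments and from the agent's own rounds. In (b), and in the non-exceptional rounds of (c), inequality (14) applies to it with $z=5T/(DM)$. It equals the list actually played unless $u_t$ communicates during the segment.

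Let $N_{u,\ell}$ count the arrivals of $u$ in segment $\ell$. Then $\mathbb EN_{u,\ell}^2\le8T^2/(FM)^2$. By Cauchy–Schwarz, the expected number of rounds in which the two lists differ is at most
$$\Big(\sum_{u,\ell}\mathbb EN_{u,\ell}^2\Big)^{1/2}\mathrm{Com}(T)^{1/2}\le T\sqrt{\frac{8\,\mathrm{Com}(T)}{FM}}.$$
If $\mathrm{Com}(T)\le FM/2048$, this is at most $T/16$. The expected number of exceptional rounds is also at most $T/16$. Hence $\sum_t\mathbb ER_t\le11KT/16$, and (13) gives
$$\mathrm{Reg}(T)\ge\Delta T/128=\Omega(\sqrt{dMT}).$$
In each part, some choice of $\nu$ has at least the average regret. ∎
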